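# A Tight Multimodal ELBO with Optimal Guarantees for Every Subset of Modalities

Claude

*Autonomous unpublished manuscript*

## Abstract

A multimodal VAE has to infer its latent variable from any of the $2^M$ subsets of its $M$ modalities. The generalized multimodal ELBO of Sutter et al. (2021) addresses this with an average over all subsets. The resulting guarantee for an individual subset loses a factor $2^M$, and the gap of the bound can stay large when every encoder is exact. We give a lower bound on the joint log-likelihood that costs two evaluations of each decoder and is tight exactly when all subset encoders are exact. For a Gaussian prior in dimension $d$, products of diagonal Gaussian experts and arbitrary decoders, its gap and the misfit of the model bound the mean squared Hellinger error of *every* subset up to a factor $O(dM^2/\log^2 d)$, with a logarithmic correction for gaps below $e^{-d}$. For $M\gtrsim\log d$, no weighting of the subsets achieves a factor of smaller order.

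## 1 Introduction

Data that come in several modalities are often observed only in part. A useful generative model of such data should learn the joint distribution and support inference from whichever modalities are present. Scalable multimodal VAEs do this with one encoder per modality and a rule for combining encoders. Their objective is thus responsible for exponentially many posterior approximations, most of which are never visited in training when $M$ is large.

Sutter et al. (2021) showed how a valid evidence lower bound (ELBO) can account for all subsets. The average of the subset ELBOs falls short of the log-likelihood by an average of $2^M$ KL-divergences, and their Mixture-of-Products-of-Experts (MoPoE) bound lies between the two. However, each divergence compares a subset encoder with the posterior given *all* modalities, so it does not vanish when that encoder is correct. Moreover, an average over $2^M$ subsets says little about the one that is observed at test time.

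We remove both limitations. The main step is a stability theorem for the Product-of-Experts (PoE): the errors of the $M$ unimodal encoders bound the error of every product, with polynomial loss. This is not automatic, since a product may concentrate where each of its factors has almost no mass. The theorem needs no regularity of the decoders and no lower bound on the encoder variances.

In summary, we obtain a valid multimodal ELBO that is tight at exact encoders and controls each subset individually (Theorems 1 and 2). We also prove that its loss factor is optimal up to an absolute constant (Theorem 3).

## 2 Related Work

**Multimodal VAEs.** The MVAE (Wu & Goodman, 2018) multiplies unimodal experts, the MMVAE (Shi et al., 2019) averages them, and the MoPoE-VAE (Sutter et al., 2021) averages their products. Daunhawer et al. (2022) attribute the limited generative quality of the mixtures to the sub-sampling of modalities. Later models change the latent structure (Palumbo et al., 2023) or the aggregation rule (Mancisidor et al., 2025; Vo & Valera, 2026; Vo et al., 2026). Others penalize divergences between the joint and the unimodal encoders (Suzuki et al., 2016; Hwang et al., 2021), which generally remain positive at exact encoders.

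The closest objective is that of Hirt et al. (2024), who extend Wu & Goodman (2019). It is tight at exact encoders, and its data average controls a weighted average of subset errors. As they point out, it need not be a lower bound on the model log-likelihood. Our objective modifies theirs, see Section 3.5. Comparing importance weights to cancel an unknown normalizer also underlies the log-variance loss (Richter et al., 2020) and the diagnostic of Domke (2021).

**Multimodal posteriors.** Exact unimodal posteriors determine all subset posteriors (Wu & Goodman, 2018), an identity that is also used in simulation-based inference (Geffner et al., 2023). In that setting, Touron et al. (2025) bound the accumulation of score errors, assuming that the individual errors are already small under the *combined* posterior. We measure each expert only against its own posterior. We know of no earlier polynomial guarantee for all subsets with arbitrary decoders. Table 1 compares the objectives.

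*Table 1: Properties of multimodal objectives. The last column is the order of the factor lost in passing from the gap to the worst subset. For earlier work, it is the factor given by the published decomposition of the gap.*

| Objective | Valid bound | Tight at exact encoders | Worst subset |
|---|---|---|---|
| Joint PoE ELBO | ✓ | ✓ | no guarantee |
| Subset average (Sutter et al., 2021) | ✓ | ✗ | $2^M$ |
| Hirt et al. (2024) | ✗ | ✓ | at least $2^M$ |
| This work (gap at least $e^{-d}$) | ✓ | ✓ | $\min\{2^M,\ dM^2/\log^2(2d)\}$ |

## 3 Method

### 3.1 Preliminaries

Let $x=(x_1,\dots,x_M)$, and write $x_S$ for the modalities in $S\subseteq[M]$. The generative model is
$$p_\theta(x,z)=\gamma(z)\prod_{j=1}^M\ell_j(x_j|z),$$
where $\gamma$ is the standard Gaussian density, or measure, on $\mathbb R^d$. The decoders $\ell_j$ are arbitrary conditional densities with respect to $\sigma$-finite measures. We abbreviate the posterior $p_\theta(z|x_S)$ by $p_S$. Its approximation $q_S=q_\phi(z|x_S)$ is a positive density. All functions are jointly measurable, and we consider only $x$ at which every $p_\theta(x_S)$ is positive and finite.

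The encoders form a **factorized PoE** if
$$q_S(z)\propto\gamma(z)\prod_{j\in S}f_j(z;x_j),\qquad f_j(z;x_j)=\prod_{i=1}^d f_{ji}(z_i;x_j),\tag{1}$$
with each $f_{ji}(\cdot\,;x_j)$ positive and log-concave. Diagonal Gaussian experts are the case $f_{ji}(t)=e^{-at^2+bt}$, where $a\ge0$ and $b$ depend arbitrarily on $x_j$. Constant factors allow for modality-specific latent coordinates. As in Wu & Goodman (2018), the prior enters (1) exactly once. Otherwise, exact unimodal posteriors would not give exact products.

With $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, the **error of a subset** is
$$\varepsilon(S)=\mathbb E_{p_\theta(x_S)}H^2(q_S,p_S),\qquad \varepsilon_j=\varepsilon(\{j\}).$$
Throughout, $C$ denotes an absolute constant that may change from line to line.

### 3.2 Approximating the posterior of a subset

Consider the bounds
$$\mathcal L_S=\mathbb E_{q_S}\log\frac{p_\theta(x,z)}{q_S(z)},\qquad \mathcal L_{\rm avg}=2^{-M}\sum_S\mathcal L_S,$$
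and let $\mathcal L_{\rm MoPoE}$ be the ELBO of the mixture $2^{-M}\sum_Sq_S$. Lemmas 1–3 of Sutter et al. (2021) and their proofs give
$$\mathcal L_{\rm avg}\le\mathcal L_{\rm MoPoE}\le\log p_\theta(x)=\mathcal L_{\rm avg}+2^{-M}\sum_S D_{\rm KL}(q_S\|p_{[M]}).\tag{2}$$
By convexity, $\varepsilon(S)\le\mathbb E_{p_\theta}D_{\rm KL}(q_S\|p_{[M]})$. Hence $\varepsilon(S)$ is at most $2^M$ times the mean gap of $\mathcal L_{\rm avg}$.

We want to compare $q_S$ with its own target $p_S$. The two agree exactly when the computable weight $w_S(z)=p_\theta(x_S,z)/q_S(z)$ is constant. We test this with the ratio of the geometric to the arithmetic mean:
$$\psi(a,b)=1-\frac{2\sqrt{ab}}{a+b}\in[0,1],\qquad\psi(0,0)=1.$$

**Lemma 1.** *If $Z\sim p_S$ and $Z_S\sim q_S$ are independent, then*
$$\tfrac12H^2(q_S,p_S)\le\mathbb E\,\psi\big(w_S(Z),w_S(Z_S)\big)\le H^2(q_S,p_S).$$

The proof is in Appendix A.1. The sample from $p_S$ is not available, but a sample from the joint encoder can replace it on average over the data.

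### 3.3 Scalable guarantees from unimodal experts

Define
$$\Psi_d(u)=\frac{d}{\log^2(2d)}\;u\;\sqrt{1+\frac{\log_+(1/u)}{d}},\qquad\Psi_d(0)=0.$$
This function is continuous and increasing, and $\Psi_d(cu)\le c\Psi_d(u)$ for $c\ge1$. The square root is at most $\sqrt2$ when $u\ge e^{-d}$.

**Theorem 1.** *For arbitrary decoders, every factorized PoE and every $S\subseteq[M]$,*
$$\varepsilon(S)\le C\,\Psi_d\Big(\Big(\sum_{j\in S}\sqrt{\varepsilon_j}\Big)^2\Big).$$

Appendices A.2–A.4 contain the proof. A product of accurate experts can only go wrong by placing mass where their aggregated posteriors jointly overweight the prior. This region has small prior probability, but the overweighting on it is unbounded. An isoperimetric inequality limits the damage regardless of how large the overweighting is.

### 3.4 A tight multimodal ELBO

**Definition 1.** For a probability vector $\omega$ on the subsets of $[M]$, let
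$$\mathcal L^\omega(x)=\mathcal L_{[M]}(x)-\sum_S\omega_S\,\mathbb E\,\psi\big(w_S(Z),w_S(Z_S)\big),\tag{3}$$
where $Z\sim q_{[M]}$ and $Z_S\sim q_S$ are independent. Our default weights are
$$\omega^*_S=2^{-M-1}+\frac{\mathbf 1\{|S|=1\}}{2M}.$$

Drawing $Z$, one subset $S\sim\omega$ and one $Z_S$ gives an unbiased estimate of (3). It uses at most two evaluations of each decoder.

For a data distribution $\pi$, define the **gap**
$$\mathcal G^\omega=\mathbb E_\pi[\log p_\theta(x)-\mathcal L^\omega(x)]+H^2(\pi,p_\theta).$$
Let $\mathcal G_0$ be the same quantity for the plain ELBO $\mathcal L_{[M]}$. If $\pi$ has a density, then $\mathcal G^\omega\le\mathbb E_\pi[\log\pi(x)-\mathcal L^\omega(x)]$, which is the quantity minimized in training. One may also take $\pi=p_\theta$. Then $\mathcal G^\omega$ is the mean variational gap on model samples, and no fit to data is required.

**Theorem 2 (main result).**

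1. *For all encoders and every $x$, $\mathcal L^\omega(x)\le\log p_\theta(x)$. For $\omega=\omega^*$, equality holds if and only if $q_S=p_S$ for all $S$.*
2. *For all encoders, with $\bar\varepsilon=\sum_S\omega_S\varepsilon(S)$,*
$$\tfrac19(\mathcal G_0+\bar\varepsilon)\le\mathcal G^\omega\le5(\mathcal G_0+\bar\varepsilon).$$
3. *For every factorized PoE,*
$$\max_{S\subseteq[M]}\varepsilon(S)\le C\min\big\{2^M\mathcal G^{\omega^*},\ \Psi_d(M^2\mathcal G^{\omega^*})\big\}.\tag{4}$$
*The same bound holds for $\mathbb E_\pi H^2(q_S,p_S)$ and for $H^2(\hat\pi_S,\pi)$. Here $\hat\pi_S$ is the law obtained by drawing $x_S$ from $\pi$, encoding it with $q_S$, and decoding the missing modalities.*

Appendix A.5 gives the proof. Parts 1 and 2 retain the validity of (2) and its control of an average, with a gap that vanishes for an exact model. Part 3 covers inference and conditional generation from each individual subset.

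### 3.5 The general framework

Other choices of $\psi$ in (3) recover earlier objectives. Taking $\psi=0$ gives the MVAE without sub-sampling. Taking $\psi(a,b)=\log(a/b)$ gives the objective of Hirt et al. (2024) with $\beta=1$. That penalty can be negative, which is why it does not yield a lower bound.

The polynomial bound in (4) uses only the weight that $\omega^*$ puts on single modalities. One might hope to do better with pairs, or with subsets of many sizes. This is impossible.

**Theorem 3.** *Let $d\ge2$, $M\ge16\log_2(2d)$ and $0<\eta\le1$. For every $\omega$ there are positive decoders, diagonal Gaussian experts and a subset $S_0$ such that, with $\pi=p_\theta$,*
$$\varepsilon(S_0)\ge\frac\eta{20},\qquad \mathcal G^\omega+\sum_S\omega_S\varepsilon(S)\le C\eta\,\frac{\log^2(2d)}{dM^2}.$$

The construction, in Appendix A.6, is based on the syndrome map of the Hamming code. For $\eta\ge e^{-d}$ it matches (4) and Theorem 1 up to absolute constants, including the factor $\log^2(2d)$.

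## 4 Examples & Results

### 4.1 Linear Gaussian modalities

Let $M\ge2$ and $x_j=z+\xi_j$ with independent standard Gaussian noise, and take $\pi=p_\theta$. The exact experts are diagonal Gaussians and give $\mathcal G^\omega=0$.

In contrast, write $p_{[M]}=\mathcal N(\mu,I/(M+1))$. Expanding the square around $\mathbb E[\mu|x_S]$ shows that *every* encoder $q_S$ satisfies
$$\mathbb E D_{\rm KL}(q_S\|p_{[M]})\ge\frac{M+1}2\,\mathbb E\big|\mu-\mathbb E[\mu|x_S]\big|^2=\frac d2\cdot\frac{M-|S|}{|S|+1}.$$
By Jensen's inequality, the mean gap of $\mathcal L_{\rm avg}$ is at least $d/4$. The mixture is at least $2^{-M}q_S$ for each $S$, so $\mathcal L_{\rm MoPoE}\le\mathcal L_{\rm avg}+M\log2$. With these decoders, the mean gap of $\mathcal L_{\rm MoPoE}$ is therefore at least $d/4-M\log2$ for all encoders.

### 4.2 Uniform weights

Let $d=1$. Suppose that modality 1 ignores $z$ but has the wrong expert $f_1=e^z$. The other modalities are $x_j=z+\sigma\xi_j$, with exact experts. As $\sigma\to0$, the error $\varepsilon_1>0$ stays fixed. Every other error tends to zero, because a shift of order $\sigma^2$ is negligible against a standard deviation of order $\sigma$. A uniform average of the errors thus loses the full factor $2^M$, even for Gaussian experts.

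### 4.3 Limits of the guarantee

Theorem 2 uses log-concave experts, the Hellinger distance and an average over observations. There is a reason for each choice.

**Proposition 1.** *Fix a nonempty $S_0\subseteq[M]$. In each setting below there is a sequence of models with $d=1$ in which the error of $S_0$ stays bounded away from zero, while the errors of all other subsets tend to zero.*

- *(a) The experts are positive but need not be log-concave.*
- *(b) The experts are log-concave, and $H^2$ is replaced by $D_{\rm KL}(q_S\|p_S)$.*
- *(c) The experts are log-concave, and errors are measured at a single $x$.*

See Appendix B. In these settings, every convex combination of errors loses a factor of at least $2^M-1$.

## 5 Conclusion

A valid multimodal ELBO can be tight at exact encoders and control every subset of modalities with polynomial loss. For factorized products of experts, the optimal loss is of order $dM^2/\log^2d$ when $M\gtrsim\log d$ and the errors are not exponentially small in $d$.

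The results are theoretical, and we have not optimized the constants. We do not claim that (3) exceeds the MoPoE bound at inexact encoders. Experts with full covariance matrices and the exact rate for exponentially small errors remain open.

## A Proofs

We use the standard facts that $H$ is a metric that contracts under Markov kernels, that $H^2\le D_{\rm KL}$, and that $H^2$ is subadditive over products. For probability densities with $B=\int\sqrt{pq}$, we have $H^2=2(1-B)$. Hence
$$\tfrac12H^2(p,q)\le1-B^2=\min_{c\in\mathbb R}\int(\sqrt p-c\sqrt q)^2\le H^2(p,q).\tag{5}$$

### A.1 Proof of Lemma 1

*The mean penalty under the true posterior lies between $H^2/2$ and $H^2$.*

*Proof.* Put $A(z,z')=p_S(z)q_S(z')$ and $A'(z,z')=A(z',z)$. Then $1-\psi=2\sqrt{AA'}/(A+A')$, read as zero when $A=A'=0$. This expression is symmetric in $z,z'$, so
$$\mathbb E[1-\psi]=\iint\frac{A+A'}2(1-\psi)=\iint\sqrt{AA'}=\Big(\int\sqrt{p_Sq_S}\Big)^2.$$
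Now apply (5). ∎

### A.2 An isoperimetric inequality for short moves

Let $\gamma_1$ and $\Phi$ be the standard normal density and distribution function. Call a law $\nu$ on $\mathbb R$ *admissible* if its density $\varphi$ is $\gamma_1$ times a positive log-concave function. Each $q_S$ in (1) is a product of admissible laws.

The distribution function $F$ of an admissible law satisfies
$$\varphi\ge F(1-F).\tag{6}$$
For the Gaussian, comparing a square with its inscribed disc gives $(2\Phi(t)-1)^2\ge1-e^{-t^2/2}$. Thus $\Phi(1-\Phi)\le e^{-t^2/2}/4\le\gamma_1$. In general, a supporting line of $\log(\varphi/\gamma_1)$ at $t$ gives $c,\mu$ with $\varphi\le c\gamma_1(\cdot-\mu)$ and equality at $t$. So $F(t)\le c\Phi(t-\mu)$ and $1-F(t)\le c(1-\Phi(t-\mu))$. Inserting these into $F(1-F)=(F^{-1}+(1-F)^{-1})^{-1}$ proves (6).

For $k\in\mathbb Z$, set
$$t_k=\operatorname{sgn}(k)\sqrt{|k|},\qquad I_k=[t_k,t_{k+1}),\qquad D_k=I_{k-1}\cup I_k,\qquad\kappa_k=1+\sqrt{|k|}.$$
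Both cells of the block $D_k$ have length between $1/(2\kappa_k)$ and $1$. For $s,t\in\overline{D_k}$,
$$\gamma_1(s)\le e\,\gamma_1(t),\qquad\kappa_k\le2+|t|.\tag{7}$$

A *short move* for $\nu$ is a triple $(Z,Z',W)$ drawn as follows. Draw $Z\sim\nu$ and choose uniformly one of the two blocks $D_k$ containing it. Then draw $Z'\sim\nu(\cdot|D_k)$ and set $W=\kappa_k$. Given $k$, the points $Z,Z'$ are i.i.d.

For a product of admissible laws, take independent short moves $(Z_i,Z_i',W_i)$. Let $Z^{(i)}$ be $Z$ with $Z_i$ replaced by $Z_i'$.

**Lemma 2.** *For every product $q$ of admissible laws and every Borel set $T$,*
$$q(T)q(T^c)\le C\,\mathbb E\Big[\mathbf 1_{T^c}(Z)\Big(\sum_iW_i^2\,\mathbf 1_T(Z^{(i)})\Big)^{1/2}\Big].$$

This is an analogue of an inequality of Talagrand (1993) on the discrete cube. Steps 2 and 3 below follow the method of Bobkov (1997) and Bobkov & Houdré (1997).

*Proof.* **Step 1: an $L^1$ inequality on the line.** Let $g$ be bounded, let $\mu$ be a median of $g(Z)$, and put $V=W(g(Z')-g(Z))_+$. We claim
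$$\mathbb E|g(Z)-\mu|\le48\,\mathbb EV.\tag{8}$$
Define
$$E_k=\nu(D_k)^{-1}\iint_{D_k^2}|g(s)-g(t)|\,d\nu\,d\nu.$$
By symmetry, $\mathbb EV=\frac14\sum_k\kappa_kE_k$. Let $g_k$ and $c_k$ be the $\nu$-means of $g$ on $I_k$ and $D_k$. Since $\int_{D_k}|g-c_k|\,d\nu\le E_k$, the triangle inequality gives
$$\int_{I_k}|g-g_k|\,d\nu\le2E_k,\qquad\min\{\nu(I_{k-1}),\nu(I_k)\}\,|g_k-g_{k-1}|\le E_k.$$
Write $F_k=F(t_k)$. By (6), $(1-F)'\le-F_k(1-F)$ on $I_k$. Hence
$$\nu(I_k)\ge(1-F_k)\big(1-e^{-F_k|I_k|}\big)\ge\frac{F_k(1-F_k)}{4\kappa_k}.$$
By reflection, the same bound holds for $\nu(I_{k-1})$.

Let $Y$ be an independent copy of $Z$. The point $t_k$ separates $Y$ from $Z$ with probability $2F_k(1-F_k)$. Since a median minimizes the mean absolute deviation,
$$\mathbb E|g(Z)-\mu|\le\mathbb E|g(Z)-g(Y)|\le4\sum_kE_k+2\sum_kF_k(1-F_k)|g_k-g_{k-1}|\le12\sum_k\kappa_kE_k.$$
This is (8).

**Step 2: a form that tensorizes.** Let $0\le g\le1$ and $s^2=\mathbb E(g(Z)-\mu)^2$. Put $B=|g(Z)-\mu|+|g(Z')-\mu|$, so that $B\le2$ and $\mathbb EB^2\le4s^2$. Applying (8) to $(g-\mu)|g-\mu|$, which has median zero, gives
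$$s^2\le48\,\mathbb E[VB]\le96\,s\,\big(\mathbb E[V^2\mathbf 1_{V\le1}]\big)^{1/2}+96\,\mathbb E[V\mathbf 1_{V>1}].$$
By Young's inequality, $\operatorname{Var}g\le s^2\le c_0\,\mathbb E\min\{V,V^2\}$ with $c_0=96^2$.

Let $J(t)=t(1-t)$. Then $J(\mathbb Eg)=\mathbb EJ(g)+\operatorname{Var}g$. For $0\le a\le1/4$ and $c_1=2c_0$, we have $(a+c_0\min\{V,V^2\})^2\le a^2+c_1^2V^2$. Therefore
$$J(\mathbb Eg)\le\mathbb E\sqrt{J(g(Z))^2+c_1^2V^2}.\tag{9}$$

**Step 3: products.** For $g:\mathbb R^d\to[0,1]$, put $V_i=W_i(g(Z^{(i)})-g(Z))_+$. We show by induction that (9) holds with $V^2$ replaced by $\sum_iV_i^2$.

Let $\mathbb E'$ average over the first $d-1$ triples. Set
$$\bar g(t)=\mathbb E'g(Z_1,\dots,Z_{d-1},t),\qquad A=\Big(J(g(Z))^2+c_1^2\sum_{i<d}V_i^2\Big)^{1/2}.$$
The induction hypothesis gives $J(\bar g(Z_d))\le\mathbb E'A$. Convexity gives $W_d(\bar g(Z_d')-\bar g(Z_d))_+\le\mathbb E'V_d$. By (9) for $\bar g$ and Minkowski's inequality,
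$$J(\mathbb Eg)\le\mathbb E\sqrt{(\mathbb E'A)^2+c_1^2(\mathbb E'V_d)^2}\le\mathbb E\sqrt{A^2+c_1^2V_d^2}.$$
Taking $g=\mathbf 1_T$ proves the lemma. ∎

### A.3 Level sets of a mixture of products

**Lemma 3.** *Let $(q_x)$ be a measurable family of products of admissible laws, and let $\alpha$ be a $\sigma$-finite measure. Define $R:\mathbb R^d\to[0,\infty]$ by $R(z)\gamma(z)=\int q_x(z)\,\alpha(dx)$. For $K\ge4$, put*
$$T=\{R>K\},\qquad U=\{4<R\le K\},\qquad h(z)=2\sqrt d+|z|.$$
*Then*
$$\int q_x(T)q_x(T^c)\,\alpha(dx)\le C\sqrt d\int_Th\,d\gamma+CK\int_Uh\,d\gamma.$$

The right-hand side does not depend on the size of $R$ on $T$.

*Proof.* The densities $q_x$ are continuous. By Fatou's lemma, $R$ is lower semicontinuous, so $G=\{R\le4\}$ is closed. Split $T^c=G\cup U$ in Lemma 2. By (7), $(\sum_iW_i^2)^{1/2}\le h(Z)$. Therefore
$$q_x(T)q_x(T^c)\le C\int_Uh\,dq_x+C\sum_i\mathbb E_x\big[W_i\mathbf 1_G(Z)\mathbf 1_T(Z^{(i)})\big].\tag{10}$$
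The first integral contributes $\int_UhR\,d\gamma\le K\int_Uh\,d\gamma$ after integration against $\alpha$.

For the sum, fix $i$ and write points as $(y,t)$, with $t$ the $i$-th coordinate. Factor $q_x(y,t)=r_x(y)\varphi_x(t)$, where $\varphi_x$ is the density of the marginal $\nu_x$. Let $G_y=\{t:(y,t)\in G\}$. The $i$-th expectation in (10) equals
$$\sum_k\frac{\kappa_k}2\iint_{t\in D_k,\ (y,t)\in T}r_x(y)\varphi_x(t)\,\frac{\nu_x(G_y\cap D_k)}{\nu_x(D_k)}\,dt\,dy.\tag{11}$$

Fix such $k,y,t$. Let $a<t<b$ be the nearest points of the closed set $G_y\cap\overline{D_k}$ on either side of $t$. If one does not exist, omit its terms below. These points do not depend on $x$.

Log-concavity gives $\varphi_x(t)\varphi_x(b+s)\le\varphi_x(b)\varphi_x(t+s)$ for $s\ge0$. Integrating over $0\le s\le\sup D_k-b$ yields
$$\varphi_x(t)\,\nu_x([b,\infty)\cap D_k)\le\varphi_x(b)\,\nu_x(D_k).$$
The symmetric inequality holds at $a$. Since $G_y\cap D_k$ avoids $(a,b)$, the integrand of (11) is at most $q_x(y,a)+q_x(y,b)$. By (7), its integral against $\alpha$ is at most
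$$(R\gamma)(y,a)+(R\gamma)(y,b)\le8e\,\gamma(y,t).$$
Each $t$ lies in two blocks, so (11) integrates to at most $8e\int_T(2+|z_i|)\,d\gamma$. Finally, $\sum_i(2+|z_i|)\le\sqrt d\,h(z)$. ∎

### A.4 Proof of Theorem 1

*The unimodal errors bound the error of every product.*

*Proof.* By continuity, it suffices to prove $\varepsilon(S)\le C\Psi_d(u)$ for every positive $u\ge(\sum_{j\in S}\sqrt{\varepsilon_j})^2$. We may assume $u<1$, because $\varepsilon(S)\le2$ and $d/\log^2(2d)$ is bounded below. Sums and products over $j$ run through $S$.

**Step 1: a surrogate model.** Rescale the experts so that $q_{\{j\}}=\gamma f_j$. Write $m_j=p_\theta(x_j)$. Then $\varepsilon_j=H^2(\gamma\ell_j,\gamma m_jf_j)$, a distance between laws of $(x_j,z)$.

Let $\rho_j(z)=\int m_jf_j\,dx_j$ be the ratio of the aggregated posterior to the prior. It is positive, and finite almost everywhere. Marginalizing out $x_j$ gives
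$$\|\sqrt{\rho_j}-1\|_{L^2(\gamma)}^2\le\varepsilon_j.\tag{12}$$
For almost every $z$, the function $\tilde\ell_j=m_jf_j/\rho_j$ is a probability density in $x_j$. The left side of (12) equals $H^2(\gamma m_jf_j,\gamma\tilde\ell_j)$. Hence $H^2(\gamma\ell_j,\gamma\tilde\ell_j)\le4\varepsilon_j$.

Put $P=\gamma\prod_j\ell_j$ and $\tilde P=\gamma\prod_j\tilde\ell_j$. Subadditivity at each $z$ gives
$$H^2(P,\tilde P)\le4u.\tag{13}$$
Now define $R=\prod_j\rho_j$ and $\alpha(x_S)=\big(\prod_jm_j\big)\int\prod_jf_j\,d\gamma$. The latter is finite, because each $f_j$ is bounded by the exponential of an affine function. Then $\alpha q_S=R\tilde P$ almost everywhere. By Tonelli's theorem,
$$\int q_S(z)\,\alpha(x_S)\,dx_S=R(z)\gamma(z)\quad\text{for every }z.$$
Thus Lemma 3 applies. Take $K=4d^{1/4}$, and let $T,U,h$ be as in that lemma.

**Step 2: truncation.** Apply (5) at each $x_S$ and integrate. With norms in $L^2(dx_S\,dz)$,
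$$\sqrt{\varepsilon(S)/2}\le\big\|\sqrt P-q_S(T^c)\sqrt{\alpha q_S}\big\|.$$
Insert $\sqrt{\tilde P}$ and $\mathbf 1_{T^c}\sqrt{\alpha q_S}$ between the two functions. The triangle inequality and (13) give
$$\frac{\varepsilon(S)}6\le4u+\int\big(1-\sqrt R\,\mathbf 1_{T^c}\big)^2d\gamma+\int q_S(T)q_S(T^c)\,\alpha\,dx_S.\tag{14}$$

**Step 3: the size of the level sets.** Let $Y=\sum_j|\sqrt{\rho_j}-1|$. By (12), $\int Y^2d\gamma\le u$. Moreover, $1-\sqrt R\le Y$ and $\log\sqrt R\le Y$. Chebyshev's inequality yields
$$\gamma(U)\le\frac u{\log^22},\qquad\gamma(T)\le\frac{4u}{\log^2K}.\tag{15}$$
The function $|1-\sqrt R\,\mathbf 1_{T^c}|$ is at most

- $Y$ on $\{R\le1\}$,
- $\sqrt R\log\sqrt R\le\sqrt K\,Y$ on $\{1<R\le K\}$,
- $2Y/\log K\le\sqrt K\,Y$ on $T$.

So the middle term of (14) is at most $Ku$.

**Step 4: conclusion.** Put $r=\sqrt{2(d+\log(1/u))}$. Gaussian concentration states that $\gamma(|z|>\sqrt d+s)\le e^{-s^2/2}$ for $s\ge0$. Hence every Borel set $A$ satisfies
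$$\int_Ah\,d\gamma\le(3\sqrt d+r)\gamma(A)+\int_r^\infty e^{-s^2/2}ds\le4r\,\gamma(A)+ue^{-d}.$$
Combining this with Lemma 3, (14) and (15),
$$\varepsilon(S)\le Cu\Big(Kr+\frac{\sqrt d\,r}{\log^2K}+(\sqrt d+K)e^{-d}\Big).$$
We have $\log K\ge\frac14\log(2d)$ and $K\le C\sqrt d/\log^2(2d)$. The right side is therefore at most $Cu\sqrt d\,r/\log^2(2d)\le C\Psi_d(u)$. ∎

### A.5 Proof of Theorem 2

*The objective is a valid ELBO whose gap controls all subsets.*

*Proof.* Define
$$g(x,z)=\sum_S\omega_S\,\mathbb E_{Z_S\sim q_S}\psi\big(w_S(z),w_S(Z_S)\big)\in[0,1].$$
Then
$$\log p_\theta(x)-\mathcal L^\omega(x)=D_{\rm KL}(q_{[M]}\|p_{[M]})+\mathbb E_{q_{[M]}}g.\tag{16}$$

**Part 1.** Both terms are nonnegative, and both vanish when all encoders are exact. Conversely, suppose (16) vanishes for $\omega^*$. Then $w_S(Z)=w_S(Z_S)$ almost surely for every $S$. Independent variables that agree almost surely are constant. So $w_S$ is constant almost everywhere, and $q_S=p_S$.

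**Part 2.** Let $P=p_\theta(x,z)$ and $Q=\pi(dx)\,q_{[M]}(dz)$. Passing through $\pi(dx)\,p_{[M]}(dz)$ gives
$$H^2(P,Q)\le2H^2(\pi,p_\theta)+2\,\mathbb E_\pi H^2(q_{[M]},p_{[M]})\le2\mathcal G_0.$$
For any function with values in $[0,1]$, the triangle inequality in $L^2$ gives
$$\big|\sqrt{\mathbb E_Pg}-\sqrt{\mathbb E_Qg}\big|\le H(P,Q).\tag{17}$$
The $S$-th summand of $g$ depends only on $(x_S,z)$, and under $P$ the law of $z$ given $x_S$ is $p_S$. Lemma 1 therefore gives $\bar\varepsilon/2\le\mathbb E_Pg\le\bar\varepsilon$. With (17),
$$\bar\varepsilon\le4\,\mathbb E_Qg+8\mathcal G_0,\qquad\mathbb E_Qg\le2\bar\varepsilon+4\mathcal G_0.$$
Both claims follow from $\mathcal G^\omega=\mathcal G_0+\mathbb E_Qg$.

**Part 3.** Write $\mathcal G=\mathcal G^{\omega^*}$. Part 2 gives $\varepsilon(S)\le18\cdot2^M\mathcal G$ and $\sum_{j=1}^M\varepsilon_j\le18M\mathcal G$. By Cauchy–Schwarz, $(\sum_{j\in S}\sqrt{\varepsilon_j})^2\le18M^2\mathcal G$. Theorem 1 now proves (4).

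Applying (17) to $H^2(q_S,p_S)/2$ under $\pi$ and $p_\theta$ gives
$$\mathbb E_\pi H^2(q_S,p_S)\le2\varepsilon(S)+4\mathcal G.$$
In the definition of $\hat\pi_S$, replace first the law of $x_S$ by $p_\theta(x_S)$ and then $q_S$ by $p_S$. The result is $p_\theta$, so
$$H(\hat\pi_S,\pi)\le\sqrt{\varepsilon(S)}+2H(\pi,p_\theta).$$
Since $\mathcal G\le C\Psi_d(M^2\mathcal G)$, both quantities obey (4). ∎

### A.6 Proof of Theorem 3

*No weighting of the subsets has a smaller loss factor.*

*Proof.* Set
$$m=\lfloor\log_2d\rfloor,\qquad n=\lfloor M/2\rfloor,\qquad\delta=\frac{4(m+1)}n\le\frac12,\qquad\lambda=1-\frac\delta2.$$
For each set $S_0$ of size $n$ we construct a finite model. We then choose $S_0$ and realize the model with Gaussian experts.

**Step 1: a finite model.** The latent state $c$ consists of independent bits: one bit $\chi\sim\mathrm{Bernoulli}(\eta)$ and a fair bit $b_v$ for each nonzero $v\in\mathbb F_2^m$. Its syndrome $s=\sum_vb_vv$ is uniform on $\mathbb F_2^m$. Let $\mu$ be the law on $\mathbb F_2^m$ that returns $0$ with probability $1-\delta$ and a uniform vector otherwise.

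A modality outside $S_0$ reveals all of $c$. A modality $j\in S_0$ reveals $\chi$, a label $a_j\in\mathbb F_2^m$, and the bits $b_v$ with $a_j\cdot v=1$. Given $c$, the labels are independent, with
$$a_j=0\ \text{ if }\chi=0,\qquad a_j\sim\mu(\,\cdot\mid a\cdot s=0)\ \text{ if }\chi=1.$$
The conditioning event has probability $1$ if $s=0$ and $\lambda$ otherwise.

The encoder $q_S^\circ$ is the prior conditioned on the revealed bits. It ignores the likelihood of the labels. Let $p_S^\circ$ be the true posterior and $\varepsilon^\circ(S)$ the error. The two laws agree if $S=\emptyset$, if $S\not\subseteq S_0$, or if $\chi=0$.

In the remaining case, let $t=|S|$ and $V=\{v:a_j\cdot v=0\text{ for all }j\in S\}$. This subspace contains the true syndrome, and its nonzero elements index the unrevealed bits. So under $q_S^\circ$ the syndrome is uniform on $V$. On the support of $q^\circ_S$, the likelihood of the labels is proportional to $1$ at syndrome zero and to $\lambda^{-t}$ elsewhere. Thus
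$$q_S^\circ\propto R\,p_S^\circ,\qquad R=\lambda^{-t}\mathbf 1_{s=0}+\mathbf 1_{s\ne0}.\tag{18}$$

**Step 2: the weighted error is small.** By (5) and (18), $H^2(q_S^\circ,p_S^\circ)\le2\,\mathbb E_{p_S^\circ}(\sqrt R-1)^2$. Averaging over the observations and using $\log(1/\lambda)\le\delta$,
$$\varepsilon^\circ(S)\le2\eta\,2^{-m}(\lambda^{-t/2}-1)^2\le2\eta\,2^{-m}\,\frac{t^2\delta^2}4\,\lambda^{-t}.$$
A uniformly random $S_0$ of size $n$ contains $S$ with probability at most $2^{-t}$. Also $2\lambda\ge3/2$, $t^2(2/3)^t\le4$ and $2^m>d/2$. Hence some choice of $S_0$ satisfies
$$\sum_S\omega_S\,\varepsilon^\circ(S)\le4\eta\delta^2/d.\tag{19}$$

**Step 3: the error of $S_0$ is large.** The event $\{\chi=1,\ s\ne0\}$ has probability at least $\eta/2$. Condition on such a state. Every $v\notin\{0,s\}$ is linearly independent of $s$, so each label has $a_j\cdot v=1$ with probability at least $\delta/4$. For $S=S_0$, a union bound gives
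$$\Pr(V\ne\{0,s\})\le2^me^{-\delta n/4}=2^me^{-(m+1)}\le\tfrac12.$$
When $V=\{0,s\}$, syndrome zero has probability $1/2$ under $q_{S_0}^\circ$. Under $p_{S_0}^\circ$ it has probability at most $\lambda^n\le e^{-2(m+1)}\le e^{-4}$. Therefore
$$\varepsilon^\circ(S_0)\ge\tfrac\eta4\big(2^{-1/2}-e^{-2}\big)^2\ge\tfrac3{40}\eta.\tag{20}$$

**Step 4: Gaussian experts.** Replace each label, with probability $\tau>0$, by a uniform one before revealing bits. The encoders $q_S^\circ$ do not change. Each error is the squared Hellinger distance between two joint laws on a finite set, both continuous in $\tau$. So the errors converge to $\varepsilon^\circ(S)$ as $\tau\to0$.

Index $2^m$ coordinates of $z\sim\gamma$ by $\mathbb F_2^m$. Define $c(z)$ by $\chi=\mathbf 1\{\Phi(z_0)\le\eta\}$ and $b_v=\mathbf 1\{z_v>0\}$. In place of each revealed bit, let the modality report the corresponding coordinate with independent $\mathcal N(0,\sigma^2)$ noise. Let $f_j$ be the likelihood of these noisy values. It is a diagonal Gaussian expert, and all decoders are positive.

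The ratio $p_S/q_S$ is proportional to the likelihood of the labels. This is a function of $c(z)$ that, for fixed $\tau$, is bounded above and below. Hence $H^2(q_S,p_S)$ and $D_{\rm KL}(q_S\|p_S)$ are bounded continuous functions of the law of $c$ under $q_S$.

Couple all values of $\sigma$ through the same $z$, labels and standardized noise. As $\sigma\to0$, the marginals of $q_S$ on reported coordinates concentrate at their true values. The other marginals remain standard normal. So the law of $c$ under $q_S$ converges almost surely to $q_S^\circ$. By bounded convergence, all errors converge to those of the finite model. Also $\mathcal G_0=\mathbb ED_{\rm KL}(q_{[M]}\|p_{[M]})\to0$, since $[M]$ contains a modality that reveals all of $c$.

Choose $\tau$ and then $\sigma$ small. By (19) and (20),
$$\varepsilon(S_0)\ge\eta/20,\qquad\mathcal G_0+\sum_S\omega_S\varepsilon(S)\le5\eta\delta^2/d.$$
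Part 2 of Theorem 2 and $\delta\le12\log_2(2d)/M$ finish the proof. ∎

## B Details of the Examples

*Proof of Proposition 1.* Let $n=|S_0|$ and fix $j_0\in S_0$. Set $\beta_j=1$ for $j\in S_0$ and $\beta_j=-1$ otherwise. Then $n_S=\sum_{j\in S}\beta_j$ equals $n$ for $S=S_0$ and is at most $n-1$ for every other $S$. In each case we let $L\to\infty$.

**(a)** Let all decoders ignore $z$, so that $p_S=\gamma$. Choose $A$ with $\gamma(A)=L^{-n}$. Let $f_j=L^{\beta_j}$ on $A$ and $f_j=1$ elsewhere. Then $q_{S_0}(A)\to1/2$. For $S\ne S_0$ we have $q_S(A)\to0$, and $q_S\propto\gamma$ off $A$, so $H(q_S,\gamma)\to0$.

**(b)** Let $f_j=e^{\beta_jz/\sqrt L}$, so that $q_S=\mathcal N(n_S/\sqrt L,1)$. Put $A=(L,\infty)$ and $\Lambda=1/q_{S_0}(A)$. Let modality $j_0$ be binary with $\ell_{j_0}(0|z)=\frac12e^{-\Lambda\mathbf 1_A(z)}$, and let the other decoders ignore $z$.

If $j_0\in S$ and $x_{j_0}=0$, then $D_{\rm KL}(q_S\|p_S)=\Lambda q_S(A)+o(1)$. In all other cases the divergence is $o(1)$. Gaussian tail asymptotics give $\Lambda q_S(A)\to0$ for $S\ne S_0$. Since $\Pr(x_{j_0}=0)\to1/2$, the mean divergence of $S_0$ tends to $1/2$.

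**(c)** Let $f_j=e^{\beta_jLz}$, so that $q_S=\mathcal N(n_SL,1)$. Let $x_j$ be exponential with rate $f_j(z)$, except that the rate of $j_0$ is doubled on $A=(nL,\infty)$. At $x=0$, we have $p_S=q_S$ if $j_0\notin S$, and $p_S\propto(1+\mathbf 1_A)q_S$ otherwise. The claim follows because $q_{S_0}(A)=1/2$, while $q_S(A)\to0$ for $S\ne S_0$. ∎
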